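# THE MINIMAX RISK OF CONVEX STREAMING FEDERATED LEARNING FOR EVERY ARRIVAL ORDER, UP TO LOGARITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In streaming federated learning, clients move between data distributions and can store only a few samples. We ask how accurately one model can be learned from a given order of arrival. We define an explicit length $\Lambda$ from the order, the target weights and the buffer sizes. For every order known in advance, we prove that the minimax excess risk is proportional to $1/\Lambda$, up to powers of $\log\Lambda$. The result covers convex losses with a mean-square Lipschitz bound, observed client-specific states, unrestricted communication, and batches of at least logarithmic size that fit in the buffers. The lower bound requires high dimension, but it allows unlimited computation and arbitrary side memory of subexponential size. Our algorithm also works from inexact forecasts with known error bounds. Errors that total a quarter of each buffer cost only a constant factor and a start-up term. Finally, suppose there are $M$ states and buffers hold polylogarithmically many samples per state. Then forecasts improve the risk by at most a factor $\sqrt M$, and this factor can occur, both up to logarithms.

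## 1 INTRODUCTION

Federated Learning (FL) (McMahan et al., 2017) trains a common model on data that remain with the clients. When the data arrive as a stream, their distribution changes with time and location. A client must then decide which samples to keep for periods in which their distribution is absent.

The order of arrival matters greatly. From $n$ independent samples of the target distribution, convex learning reaches excess risk $O(1/\sqrt n)$. If the samples instead arrive in $E$ cycles of long blocks, gradient methods without replay cannot beat order $1/E$, however large $n$ is (Eichner et al., 2019).

SFedPO (Anonymous) studies the territory between stationary and adversarial data. Its clients move among finitely many states, the objective is a weighted mixture of those states, and a prediction oracle guides what is stored. Its analysis treats the states as independent draws, leaves a non-vanishing residual, and has no matching lower bound. The question behind that work therefore remains: *given an order of arrival, limited buffers and a forecast, what is the smallest error that any sampling and aggregation rule can reach?*

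Two difficulties stand in the way. A general stream can lack different states on many time scales at once, so no single period or mixing time describes it. A lower bound must also cover learners that compress old data into sketches or generative models.

We answer the question for convex losses, under Assumptions 1–3 below. Our contributions are:

- **A formula for every stream.** With exact forecasts and in high dimension, the minimax risk is proportional to $1/\Lambda$ up to logarithms, where $\Lambda$ is the value of a shortest-path problem (Theorem 1). The formula accounts for sampling noise, order and per-client storage together.
- **A nearly optimal and robust algorithm.** SFedTree combines Scarcity-guided Data Sampling with Tree-structured Gradient Aggregation. It attains the rate in any dimension. It tolerates known bounds on forecast errors that are comparable to the buffer size (Theorem 2).
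- **The value of prediction.** For buffers holding polylogarithmically many samples per state, the largest possible gain from forecasts is $\sqrt M$ up to logarithms. Exact state frequencies do not suffice to obtain it (Theorem 3).

## 2 Related Works

Three lines of work are closest to ours.

**Federated Learning over Data Streams.** Marfoq et al. (2023) and Zhao & Liang (2026) bound the error of buffered training on stationary streams. Huynh et al. (2025) analyze Markovian streams, and Nakul et al. (2026) design multiscale replay for a Markovian buffer. These works analyze particular algorithms under stochastic assumptions on the order. We take the states, the mixture objective and the use of a prediction oracle from SFedPO.

**Cyclic and Arbitrary Participation.** Eichner et al. (2019) prove their block-cyclic lower bound for gradient and proximal oracles without replay. They recover the i.i.d. rate by using a separate model for each block. Gu et al. (2021) and Wang & Ji (2022) allow irregular participation. Tyurin (2025) finds optimal non-convex time complexities for arbitrary worker speeds in an oracle model. To our knowledge, no earlier result determines the risk for every order when samples can be stored.

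**Memory Bounds and Variance Reduction.** Chen et al. (2022) prove memory lower bounds for continual learning through communication complexity. Our lower bound builds on three known ideas: the chain functions of Woodworth & Srebro (2016), the exponentially many nearly orthogonal directions of Feldman (2016), and the many-instance induction of Viola & Wigderson (2009) for pointer jumping.

Our algorithm uses Moreau smoothing as in Woodworth & Srebro (2016), and nested or tree-based gradient estimators as in Zhou et al. (2018) and Asi et al. (2021). It pulls iterates toward anchor points as in Allen-Zhu (2017) and Alacaoglu & Malitsky (2022), but on all dyadic scales at once.

## 3 Problem Formulation

### 3.1 Modeling Dynamic Data Distributions

There are $N$ clients and a set $\mathcal M$ of $M$ states, partitioned into sets $\mathcal M_1,\dots,\mathcal M_N$, one per client. State $m$ has an unknown distribution $\mathcal D_m$ and a known weight $w_m>0$, with $\sum_m w_m=1$. If two clients encounter the same distribution, we treat it as two states.

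A *stream* is any sequence $\mathbf m=(m_1,\dots,m_T)$ of states. At step $t$, the owner of $m_t$ receives $s$ fresh independent samples from $\mathcal D_{m_t}$. For an interval $I$ of steps, $\nu_I(m)$ is the number of samples of state $m$ that arrive in $I$. For a set $A$ of states, $\nu_I(A)$ and $w(A)$ denote sums over $A$.

### 3.2 Federated Training Process

Let $\mathcal X$ be the ball of radius $D$ about the origin in $\mathbb R^d$. The goal is to minimize over $\mathcal X$ the function

$$F(x)=\sum_{m}w_mF_m(x),\qquad F_m(x)=\mathbb E_{\xi\sim\mathcal D_m}f(x;\xi).$$

Between steps, a learner retains only two things:

- for each client $n$, a set of at most $B_n$ samples that this client has received, unaltered and with their positions in the stream;
- $S$ bits of shared side memory, used in any way.

Buffers start empty. At step $t$ the learner sees what it has retained, the new batch, the states $m_1,\dots,m_t$, its forecast if it has one, and a read-only random string. A sample reveals its whole loss function. Computation and communication within a step are unrestricted. At step $T$ the learner outputs $\hat x\in\mathcal X$. Its *risk* is $\mathbb EF(\hat x)-\min_{\mathcal X}F$.

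## 4 Theoretical Analysis

Throughout, $C$ and $c_0$ denote sufficiently large and sufficiently small positive absolute constants.

**Assumption 1** (Losses). *Each $f(\cdot;\xi)$ is convex on $\mathbb R^d$ with Lipschitz constant $G(\xi)$, and $\sum_mw_m\mathbb E_{\mathcal D_m}G(\xi)^2\le G^2$.*

**Assumption 2** (Batches). *We have $T\ge2$ and $2\log_2T\le s\le B_n$ for all $n$.*

**Assumption 3** (Side memory). *We have $Cd\log^3(dsT)\le S\le\exp\big(d/(sT)^C\big)$.*

No similarity between states is assumed. The upper bounds use only the left inequality in Assumption 3, so they hold in every dimension.

Define the *cost* of an interval $I$ as follows, with minima over nonempty sets:

$$c(I)=\begin{cases}\displaystyle\min_{A\subseteq\mathcal M}\sqrt{\frac{1+\nu_I(A)}{w(A)}}&\text{if }1\in I,\\[3mm]\displaystyle\min_n\min_{A\subseteq\mathcal M_n}\sqrt{\frac{B_n+\nu_I(A)}{w(A)}}&\text{otherwise.}\end{cases}\tag{1}$$

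The numerator bounds how many samples from $A$ the learner can examine during $I$. An interval is therefore cheap when some heavy set of states is poorly represented in it. The *length* of the stream is

$$\Lambda=\min\Big\{\sum_{j=1}^Jc(I_j):\ J\ge1,\ I_1,\dots,I_J\text{ partition }\{1,\dots,T\}\text{ into intervals}\Big\}.\tag{2}$$

Every cost is at least 1, so $1\le\Lambda\le\sqrt{1+sT}$. An optimal set in (1) consists of the states with the smallest ratios $\nu_I(m)/w_m$. Hence dynamic programming computes $\Lambda$ in polynomial time.

Let $\mathcal R(\mathbf m)$ be the minimax risk over instances satisfying Assumption 1, for learners that know $\mathbf m$ in advance.

**Theorem 1** (Minimax risk of every stream). *Under Assumptions 1–3, for every stream, all weights and all buffer sizes,*

$$\frac{GD}{46\,\Lambda\log_2(32\Lambda)}\ \le\ \mathcal R(\mathbf m)\ \le\ \frac{C\,GD\log^{5/2}(2\Lambda)}{\Lambda}.$$

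*Proof.* The lower bound is proved in Appendix B. The upper bound is Theorem 2 with an exact forecast. □

Thus the stream is worth $\Lambda^2$ independent samples, up to logarithms. The bounds do not depend on $S$ within the range of Assumption 3. In the worst case, summaries of that size cannot replace raw samples.

## 5 The SFedTree Framework

The framework has two modules. The server module learns from independent batches of very uneven sizes. The client module extracts such batches from the stream.

Fix $H\ge1$ and use $R=2^H-1$ communication rounds. Let $h(r)$ be the largest power of two dividing $r$, and set $h(0)=2^H$. The *parent* of $r\ge1$ is $r^-=r-h(r)$. This defines a tree rooted at 0. We write $i\preceq j$ if $i$ equals $j$ or is an ancestor of $j$, which is equivalent to $i\le j<i+h(i)$.

**Tree-structured Gradient Aggregation (TGA).** Round $r$ uses $h(r)^2$ samples, so the batch sizes are $1,4,1,16,1,4,1,64,\dots$. Set $\eta=D/(6GR)$ and $L=1/(108\eta H)$. Replace each loss by its Moreau envelope

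$$\tilde f(x;\xi)=\min_u\Big\{f(u;\xi)+\frac L2\|u-x\|^2\Big\}.$$

Let $\hat\nabla_r(x)$ be the average of $\nabla\tilde f(x;\xi)$ over the batch of round $r$. With $V_r=r(r+1)/2$ and $\mathcal C_r=\{j\le R:j^-<r\le j\}$, define

$$\lambda_r=\frac{V_{r^-}}{2H},\quad\lambda'_r=V_{r-1}-\sum_{j\in\mathcal C_r}\lambda_j,\quad W_r=\lambda_r+\lambda_r'+r,\quad\mu_r=2H-|\mathcal C_r|.$$

Starting from $y_0=z_0=0$, the server computes

$$\begin{aligned}
x_r&=(\lambda_ry_{r^-}+\lambda_r'y_{r-1}+rz_{r-1})/W_r,\\
g_r&=\begin{cases}\hat\nabla_r(x_r)&\text{if }r^-=0,\\ g_{r^-}+\hat\nabla_r(x_r)-\hat\nabla_r(x_{r^-})&\text{otherwise,}\end{cases}\\
z_r&=\Pi_{\mathcal X}\big[(z_{r^-}+\mu_rz_{r-1}-\eta rg_r)/(1+\mu_r)\big],\\
y_r&=(\lambda_ry_{r^-}+\lambda_r'y_{r-1}+rz_r)/W_r,
\end{aligned}\tag{3}$$

where $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. The output is $y_R$. Each batch is evaluated at no more than two points, both fixed when the round starts. Its samples can therefore be processed in any order and then discarded.

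**Prediction Oracle.** A *forecast* consists of rates $\hat\pi_{t,m}\ge0$ with $\sum_m\hat\pi_{t,m}\le1$, and error allowances $\delta_m\ge0$. Put

$$\hat\nu_I(m)=\Big(s\sum_{t\in I}\hat\pi_{t,m}-\delta_m\Big)_+.$$

The forecast is *valid* if $\nu_I(m)\ge\hat\nu_I(m)$ for all $I$ and $m$. Define $\hat c$ and $\hat\Lambda$ by (1) and (2) with $\hat\nu$ in place of $\nu$. Let $\theta(t)$ be the same minimum for the first $t$ steps, with $\theta(0)=0$. This clock is nondecreasing and ends at $\hat\Lambda$. The exact forecast has $\hat\pi_{t,m}=\mathbf 1\{m_t=m\}$, $\delta_m=0$ and $\hat\Lambda=\Lambda$.

**Scarcity-guided Data Sampling (SDS).** If $\hat\Lambda<18$, output 0. Otherwise take the largest $H$ with $6\sqrt H(H+2)2^{H-1}\le\hat\Lambda$. Note that $\sum_{r=0}^Rh(r)=(H+2)2^{H-1}$.

1. *Windows.* Let $t_r$ be the first step at which $\theta$ reaches $6\sqrt H\sum_{j=0}^rh(j)$. Set $t_{-1}=0$ and $I_r=(t_{r-1},t_r]$. Windows may be empty.
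2. *Scarcity.* State $m$ is *plentiful* at $r$ if $\hat\nu_{I_r}(m)\ge9w_mh(r)^2$, and *scarce* otherwise.
3. *Requests.* For each round $r\ge1$, draw in advance $h(r)^2$ independent states from $w$. Each draw is a request for one sample. A request whose state is scarce at 0 receives the zero loss.
4. *Service.* Any other request of round $r$ receives an unused sample of its state from $I_i$, where $i\preceq r$ is the latest node at which that state is plentiful. Samples are matched to requests in a fixed order. If $i=r$, the sample is processed on arrival. Otherwise its client stores it until round $r$.
5. *Aggregation.* Round $r$ is completed at step $t_r$. Losses with $G(\xi)>GR$ are replaced by zero. If a request cannot be served or a buffer would overflow, output 0.

The buffers thus hold the states that are about to be scarce. A state facing a shortage of about $h$ rounds receives about $w_mh^2$ slots.

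**Theorem 2** (Robustness to prediction errors). *Suppose Assumptions 1 and 2 and the left inequality of Assumption 3 hold. Given a valid forecast, SFedTree uses at most $\hat\Lambda$ communication rounds and has risk at most*

$$C\,GD\log^{5/2}(2\hat\Lambda)/\hat\Lambda.$$

*If moreover $|\nu_I(m)-s\sum_{t\in I}\hat\pi_{t,m}|\le\delta_m$ for all $I,m$, and $\sum_{m\in\mathcal M_n}\delta_m\le B_n/4$ for all $n$, then*

$$\hat\Lambda\ge\frac1{\sqrt2}\Big(\Lambda-\max_m\sqrt{2\delta_m/w_m}\Big).$$

*Proof.* See Appendix C. □

The next result measures what is lost when there is no forecast. Put $\bar H=\lceil\log_2(sT)\rceil$.

**Theorem 3** (Value of prediction). *Suppose Assumptions 1–3 hold.*

*(a) If $B_n\ge sM\bar H$ for all $n$, a single learner without forecasts has risk at most $C\sqrt M\,GD\log^3(sT)/\Lambda$ on every stream.*

*(b) Let $M$ be large. Take one client, uniform weights, $T=M^8$, $s=\lceil2\log_2T\rceil$ and $B_1=sM\bar H$. There is a joint distribution of streams and instances under which each $m_t$ has law $w$ and $\Lambda\ge M^2/4$ always. Yet every learner that knows this distribution, but receives no further forecast, has expected risk at least $c_0GD/(M^{3/2}\log^3M)$.*

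*Proof.* See Appendix D. □

In (b), a frequency oracle of the kind used in SFedPO is exact. Knowing the order still improves the risk by $\sqrt M$ up to logarithms. The stream and the instance in this example are correlated.

## 6 Examples

In place of experiments, we evaluate the length for three kinds of stream.

**Independent states.** Let the $m_t$ be independent with law $\pi$, and put $\chi=\max_mw_m/\pi_m$. Take $\hat\pi_{t,m}=\pi_m/2$ and $\delta_m=s\ln(sMT^3)$. A binomial variable $X$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. By Markov's inequality and a union bound, the forecast is valid with probability at least $1-1/(sT)$.

Suppose $B_n\ge\sum_{m\in\mathcal M_n}\delta_m$. Then each non-initial interval has $\hat c(I)\ge\sqrt{s|I|/(2\chi)}$. The initial interval falls short of this by at most $\max_m\sqrt{\delta_m/w_m}$. Hence

$$\hat\Lambda\ge\sqrt{sT/(2\chi)}-\max_m\sqrt{\delta_m/w_m}.$$

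For large $T$ the risk is $GD\sqrt{\chi/(sT)}$ or less, up to logarithms.

**Block-cyclic states.** One client with buffer $B$ sees $E$ identical cycles through $M\ge2$ equally weighted states, in blocks of equal size. Then

$$\Lambda=\Theta\big(\min\{\sqrt{sT},\,E\sqrt B\}\big).$$

For the upper bound, use a single interval, or cut each cycle into two pieces that each miss weight at least $1/3$. For the lower bound, an interval spanning a full cycle costs at least $\sqrt{s|I|/2}$. Either such intervals cover a quarter of the stream, or there are at least $E/4$ non-initial intervals, each costing at least $\sqrt B$.

**Bursts with a mixed period.** One client has two equally weighted states. Each of $E$ days brings a burst of state 1, a burst of state 2, and then $u\ge B$ samples in alternating batches. Each burst has at least $E^2u$ samples. Then

$$E\sqrt u\le\Lambda\le5E\sqrt u.$$

For the upper bound, cut each day into its three parts. For the lower bound, an interval containing both bursts of a day costs at least $E\sqrt u$. If there is no such interval, no interval meets two mixed periods, and an interval containing $x$ mixed samples costs at least $\sqrt x$.

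The bursts alone are worth about $E^2B$ samples, and the mixed periods alone about $Eu$. Together they are worth $E^2u$, which can far exceed the sum.

## 7 Conclusions

Under our assumptions, one computable number determines, up to logarithms, how well a convex model can be learned from a given stream with given buffers.

Several restrictions remain. We do not treat non-convex losses, unobserved states or unreachable clients. The lower bound lets the distributions of different clients be unrelated. Its samples have very long descriptions, so it does not apply to classes with short sufficient statistics, such as least squares. For uniformly $G$-Lipschitz losses, our construction gives the lower bound only with an extra factor $\sqrt{\min_mw_m}$.

## REFERENCES

Ahmet Alacaoglu and Yura Malitsky. Stochastic variance reduction for variational inequality methods. In *COLT*, 2022.

Zeyuan Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. In *STOC*, 2017.

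Anonymous. SFedPO: Streaming federated learning with a prediction oracle under temporal shifts. Manuscript under review.

Hilal Asi, Vitaly Feldman, Tomer Koren, and Kunal Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. In *ICML*, 2021.

Xi Chen, Christos Papadimitriou, and Binghui Peng. Memory bounds for continual learning. In *FOCS*, 2022.

Hubert Eichner, Tomer Koren, H. Brendan McMahan, Nathan Srebro, and Kunal Talwar. Semi-cyclic stochastic gradient descent. In *ICML*, 2019.

Vitaly Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NeurIPS*, 2016.

Xinran Gu, Kaixuan Huang, Jingzhao Zhang, and Longbo Huang. Fast federated learning in the presence of arbitrary device unavailability. In *NeurIPS*, 2021.

Tan-Khiem Huynh, Malcolm Egan, Giovanni Neglia, and Jean-Marie Gorce. Streaming federated learning with Markovian data. In *NeurIPS*, 2025.

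Othmane Marfoq, Giovanni Neglia, Laetitia Kameni, and Richard Vidal. Federated learning for data streams. In *AISTATS*, 2023.

Brendan McMahan, Eider Moore, Daniel Ramage, Seth Hampson, and Blaise Aguera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

Michael Mitzenmacher and Eli Upfal. *Probability and Computing*. Cambridge University Press, 2005.

Milind Nakul, Tianjiao Li, and Ashwin Pananjady. Multiscale replay: A robust algorithm for stochastic variational inequalities with a Markovian buffer. *arXiv:2601.01502*, 2026.

Alexander Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. In *ICLR*, 2025.

Emanuele Viola and Avi Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica*, 29, 2009.

Shiqiang Wang and Mingyue Ji. A unified analysis of federated learning with arbitrary client participation. In *NeurIPS*, 2022.

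Blake Woodworth and Nathan Srebro. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.

Zhuoyi Zhao and Ben Liang. Adaptive data admission and retention for streaming federated learning. *arXiv:2607.23987*, 2026.

Dongruo Zhou, Pan Xu, and Quanquan Gu. Stochastic nested variance reduction for nonconvex optimization. In *NeurIPS*, 2018.

# Appendix

## A Technical Lemmas

We use three standard facts.

**Chernoff bound** (Mitzenmacher & Upfal, 2005, Theorem 4.4). If $X$ is a sum of independent Bernoulli variables and $a\ge6\mathbb EX$, then $\Pr[X\ge a]\le2^{-a}$.

**Moreau envelopes.** The envelope $\tilde f(\cdot;\xi)$ is convex, $L$-smooth and $G(\xi)$-Lipschitz. It satisfies $0\le f-\tilde f\le G(\xi)^2/(2L)$.

**Co-coercivity.** A convex $L$-smooth function $\tilde f$ on $\mathbb R^d$ satisfies

$$\|\nabla\tilde f(y)-\nabla\tilde f(x)\|^2\le2L\big(\tilde f(y)-\tilde f(x)-\langle\nabla\tilde f(x),y-x\rangle\big).$$

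**Lemma 1.** *(i) For each $r$, at most $H$ indices $j\in\{1,\dots,R\}$ satisfy $j-h(j)\le r<j+h(j)$. In particular, $|\mathcal C_r|\le H$ and each node has at most $H$ children.*

*(ii) For each $i\ge0$, we have $\sum_{j\succeq i}h(j)^2\le\frac32h(i)^2$.*

*Proof.* The indices with $h(j)=h$ are the odd multiples of $h$, so their intervals $[j-h,j+h)$ are disjoint. There are $H$ values of $h$, which gives (i). For each power of two $h<h(i)$, node $i$ has $h(i)/(2h)$ descendants with $h(j)=h$. Summing gives (ii). □

## B Proof of Theorem 1

### B.1 A Pointer Game

Fix $J\ge1$ and let $k=\lceil\log_2(16J)\rceil$. For $1\le j\le J$, a *stage-$j$ node* is a string in $[b]^{(j-1)k}$. Strings in $[b]^{Jk}$ are *leaves*. Each node $v$ has a random label $Y_v$ and $k$ uniform pointers $\phi_1(v),\dots,\phi_k(v)\in[b]$. All labels and pointers are independent.

The *true path* starts at the empty string $v_1$. The string $v_{j+1}$ is $v_j$ followed by its $k$ pointers.

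There are $J$ players, who speak in order. Player $j$ receives a message $\mu$ from a set of size at most $Q$, where $Q\ge2$. The first message is fixed. The player knows $v_j$, all labels, and all pointers outside stage $j$.

Player $j$ also has a *type* $\tau_j(\mu,Y_{v_j})\in[U]$. It sees only those stage-$j$ pointers that lie in a set determined by its type and the stage-$j$ labels. The last player outputs a list of at most $\ell$ leaves. The players win if the list contains $v_{J+1}$.

Call a pair $(v,\mu)$ *lucky* if a player at $v$ with message $\mu$ sees all $k$ pointers of $v$.

**Lemma 2.** *Suppose that for every fixed $(v,\mu)$, luck depends only on $Y_v$ and has probability at most $2^{-k}$. Let $K=\lceil16JU^J\ln Q\rceil$ and $b\ge32J\max\{K,\ell\}$. Then the players win with probability at most $1/4$.*

*Proof.* A *stage-$j$ game* consists of a starting stage-$j$ node, an incoming message, and deterministic strategies for players $j,\dots,J$. Data from earlier stages are fixed inside the strategies.

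Put $\lambda_j=U^{j-J-1}$ and $\sigma_j=(J+1-j)/(4J)$. We prove the following by downward induction on $j$. For any $a$ stage-$j$ games with distinct starting nodes, played on the same random data, the number $\Sigma$ of wins satisfies

$$\mathbb Ee^{\lambda_j\Sigma}\le e^{\lambda_j\sigma_ja}.\tag{4}$$

The lemma follows from the case $j=a=1$ and Jensen's inequality. We repeatedly use $e^\lambda-1\le2\lambda$ for $0\le\lambda\le1$.

*Reduction to one type.* Distinct starting nodes have independent labels. So the number $Z$ of lucky games satisfies

$$\mathbb Ee^{\lambda_jZ}\le(1+2\lambda_j2^{-k})^a\le e^{\lambda_ja/(8J)}.$$

Condition on the stage-$j$ labels, count lucky games as wins, and split the other games into $U$ classes by type. Write $\lambda=\lambda_{j+1}=U\lambda_j$. By Hölder's inequality, it suffices to show that the number $\Sigma'$ of wins in a class of $a'$ games satisfies

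$$\mathbb Ee^{\lambda\Sigma'}\le\exp\Big(\lambda a'\Big(\sigma_{j+1}+\frac1{8J}\Big)\Big).\tag{5}$$

All games in a class see the same stage-$j$ pointers. Condition on these pointers, and let $\varphi$ denote the remaining stage-$j$ pointers. Each starting node has at least one pointer in $\varphi$.

*The case $j=J$.* The lists are now fixed. The games are won independently, each with probability at most $\ell/b$. Since $2\ell/b\le1/(8J)$, inequality (5) holds.

*The case $j<J$.* Let $\Omega$ be the data of all later stages. The vector $\boldsymbol\mu$ of outgoing messages is a function of $\Omega$ alone, with at most $Q^{a'}$ values. Write $\Sigma'=\Sigma'(\varphi,\boldsymbol\mu(\Omega),\Omega)$. Take independent copies $\varphi^1,\dots,\varphi^K$ of $\varphi$. Jensen's inequality gives

$$(\mathbb Ee^{\lambda\Sigma'})^K\le\mathbb E_\Omega(\mathbb E_\varphi e^{\lambda\Sigma'})^K\le\sum_{\boldsymbol\mu}\mathbb E_{\varphi^1,\dots,\varphi^K}\mathbb E_\Omega\exp\Big(\lambda\sum_{i=1}^K\Sigma'(\varphi^i,\boldsymbol\mu,\Omega)\Big).$$

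For fixed $\boldsymbol\mu$ and $\varphi^1,\dots,\varphi^K$, the inner sum counts the wins in $a'K$ stage-$(j+1)$ games. Count a game as won if its starting node repeats an earlier one, and apply (4) to the other games.

Repeats occur only among children of the same node. Given the earlier starting nodes, each game is therefore a repeat with probability at most $K/b$. Hence

$$(\mathbb Ee^{\lambda\Sigma'})^K\le Q^{a'}e^{\lambda\sigma_{j+1}a'K}(1+2\lambda K/b)^{a'K}.$$

Both $\ln Q/(K\lambda)$ and $2K/b$ are at most $1/(16J)$. Taking $K$-th roots gives (5). □

### B.2 The Hard Losses

Take an optimal partition $I_1,\dots,I_J$ in (2), listed in time order. Note that $J\le\Lambda$. Let $A_j$ attain $c(I_j)$ in (1), and let $u_j$ be the corresponding numerator. Put $q_j=1/(2u_j)$ and $P=2\max_ju_j$.

Depth $l\in\{1,\dots,Jk\}$ belongs to stage $j(l)=\lceil l/k\rceil$. Define

$$\rho_l=\big(q_{j(l)}w(A_{j(l)})\big)^{-1/2}=\sqrt2\,c(I_{j(l)}),\qquad\rho=\sum_l\rho_l=\sqrt2k\Lambda.$$

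Let $a_l=\sqrt{\rho_l+\rho_{l+1}}$, with $\rho_{Jk+1}=0$. By rescaling, we may assume $D=\sqrt{2P\rho}$ and $G=2\sqrt{P\rho}$. Put $\epsilon=1/(8D^2)$.

Assign a unit vector $e_\omega\in\mathbb R^{d_0}$ to each string $\omega$ of length at most $Jk$, so that distinct vectors have inner products at most $\epsilon$ in absolute value. Random sign vectors achieve this with $d_0=O(\epsilon^{-2}Jk\log b)$.

We use $P$ independent copies of the pointer tree. A model $x$ has one block $x_{p,l}\in\mathbb R^{d_0}$ for each copy $p$ and depth $l$. Define scores

$$X_p(\emptyset)=1,\qquad X_p(\omega)=\langle e_\omega,x_{p,l}\rangle/a_l\quad\text{for }|\omega|=l.$$

An *entry* is a pair $(v,i)$ consisting of a node and an index $i\le k$. It specifies the edges $v\alpha\to v\alpha\phi_i(v)$ for all $\alpha\in[b]^{i-1}$. The depth of an edge is the length of its head.

A sample of state $m$ contains each stage-$j$ entry of each copy independently with probability $q_j\mathbf 1\{m\in A_j\}$. It reveals the pointers of its entries and no others. Let

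$$\psi_{p,l}(x;\xi)=\sqrt{\rho_l}\,\max_{\omega\to\omega'}\big(X_p(\omega)-X_p(\omega')-2\epsilon\big)_+.$$

The maximum runs over the depth-$l$ edges of copy $p$ in the sample, and is zero if there are none. Let $\psi$ be the vector of all $\psi_{p,l}$. A sample of state $m$ has loss

$$f(x;\xi)=\Gamma_m\|\psi(x;\xi)\|_2,\qquad\Gamma_m^2=P\sum_l\rho_l^3q_{j(l)}\mathbf 1\{m\in A_{j(l)}\}.$$

**Assumption 1 holds.** Each $\psi_{p,l}$ is convex and nonnegative, so $f$ is convex. Each $\psi_{p,l}$ depends on at most two adjacent blocks and is 1-Lipschitz in each. Thus $\psi$ is 2-Lipschitz. Finally, $\sum_mw_m(2\Gamma_m)^2=4P\rho=G^2$.

**The minimum is zero.** Let $\omega_{p,l}$ be the length-$l$ prefix of the true leaf of copy $p$. Set $x^*_{p,l}=a_le_{\omega_{p,l}}$, so that $\|x^*\|^2\le2P\rho=D^2$. At $x^*$, scores equal 1 on the true path and lie in $[-\epsilon,\epsilon]$ elsewhere. Every edge that starts on the true path stays on it. Hence all losses vanish at $x^*$.

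**Missing a true leaf is costly.** Put $\Delta_{p,l}=(X_p(\omega_{p,l-1})-X_p(\omega_{p,l})-2\epsilon)_+$. Let $Z_{p,l}$ indicate that a sample of state $m$ contains the true edge at depth $l$ of copy $p$. Put $y_{p,l}=\rho_l^{3/2}Z_{p,l}$, so that $\mathbb E\|y\|^2=\Gamma_m^2$. With the convention $0/0=0$, Cauchy–Schwarz gives

$$\|\psi\|\ge\sum_{p,l}\rho_l^2\Delta_{p,l}Z_{p,l}/\|y\|.$$

Suppose $m\in A_{j(l)}$. Since $Pq_{j(l)}\ge1$, we have $\mathbb E[\|y\|^2\mid Z_{p,l}=1]\le\rho_l^3+\Gamma_m^2\le2\Gamma_m^2$. Jensen's inequality then gives $\mathbb E[Z_{p,l}/\|y\|]\ge q_{j(l)}/(\sqrt2\Gamma_m)$. Averaging over states and using $\rho_l^2q_{j(l)}w(A_{j(l)})=1$, we obtain

$$F(x)\ge\frac1{\sqrt2}\sum_{p,l}\Delta_{p,l}.\tag{6}$$

For $x\in\mathcal X$, let $\mathcal L_p(x)$ be the list of leaves with $X_p\ge1/2$, and let $\ell'$ be its size. Summing the vectors of these leaves and using $a_{Jk}\ge1$ gives $\ell'/2\le D\sqrt{\ell'+\epsilon\ell'^2}$. Hence $\ell'\le8D^2$. Since $D^2\ge2Jk$, telescoping also gives

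$$\sum_l\Delta_{p,l}\ge1-\tfrac12-2Jk\epsilon\ge\tfrac14\quad\text{if the true leaf is not in }\mathcal L_p(x).\tag{7}$$

### B.3 From a Learner to the Game

Fix a copy $p$, the learner's random string, and all data of the other copies. Let $Y_v$ record which entries of $v$ occur in each of the $sT$ samples.

Player $j$ runs the learner during $I_j$. Its incoming message consists of the side memory and the positions of the buffered samples. Only sets of positions that respect the buffer sizes are allowed as messages. Its type is the set of buffered positions. Thus we may take $Q=2^{S+sT}$ and $U=2^{sT}$.

The player sees a stage-$j$ pointer exactly when its entry occurs in a sample that is buffered at the start of $I_j$ or arrives during $I_j$. It can therefore reconstruct every sample that the learner examines during $I_j$. The last player outputs $\mathcal L_p(\hat x)$.

At most $u_j$ of these samples have states in $A_j$. For fixed $(v,\mu)$, the $k$ pointers of $v$ are therefore seen independently, each with probability at most $u_jq_j=1/2$. Lemma 2 applies with $\ell=8D^2$, so the true leaf is missed with probability more than $1/2$. By (6) and (7),

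$$\mathbb EF(\hat x)\ge\frac P{8\sqrt2}=\frac{GD}{32\rho}\ge\frac{GD}{46\,\Lambda\log_2(32\Lambda)}.$$

Given the pointers, the samples are independent with fixed distributions $\mathcal D_m$. So some choice of pointers gives an instance with at least this risk.

It remains to check the dimension. We have $P\le2\Lambda^2$, so $J$, $k$, $P$ and $D$ are polynomial in $sT$. The smallest admissible $b$ satisfies $\log b\le(sT)^{O(1)}\log S$. The construction thus uses $PJkd_0\le(sT)^C\log S\le d$ coordinates, and any others are ignored. □

## C Proof of Theorem 2

### C.1 The Aggregation Module

**Lemma 3.** *Run (3) on independent samples from one distribution of convex losses with $\mathbb EG(\xi)^2\le G^2$ and mean loss $\bar F$. For every $x^*\in\mathcal X$,*

$$\mathbb E\bar F(y_R)-\bar F(x^*)\le23HGD/R.$$

*Proof.* Lemma 1(i) gives $\lambda'_r\ge V_{r-1}/2$, $W_r\ge r^2/4$ and $\mu_r\ge H$. In particular, all iterates lie in $\mathcal X$.

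For any numbers $a_0,\dots,a_R$, expand each $a_r-a_{r^-}$ into consecutive differences. The definitions of $\lambda_r'$ and $\mu_r$ then give

$$\sum_r\big[\lambda_r(a_r-a_{r^-})+\lambda_r'(a_r-a_{r-1})+ra_r\big]=V_Ra_R,\tag{8}$$

$$\sum_r\big[(a_r-a_{r^-})+\mu_r(a_r-a_{r-1})\big]=2H(a_R-a_0).\tag{9}$$

Let $\tilde F=\mathbb E\tilde f$ and $\Phi=\tilde F-\tilde F(x^*)$. Put $d_r=z_r-z_{r-1}$, $d_r'=z_r-z_{r^-}$ and

$$\beta_r=\tilde F(y_{r^-})-\tilde F(x_r)-\langle\nabla\tilde F(x_r),y_{r^-}-x_r\rangle\ge0.$$

**Bounding the function values.** We have $y_r-x_r=rd_r/W_r$. Apply smoothness between $x_r$ and $y_r$, then convexity at $y_{r-1}$ and $x^*$. This gives

$$W_r\Phi(y_r)\le\lambda_r\Phi(y_{r^-})+\lambda_r'\Phi(y_{r-1})-\lambda_r\beta_r+r\langle\nabla\tilde F(x_r),z_r-x^*\rangle+2L\|d_r\|^2.\tag{10}$$

**Bounding the linear terms.** The point $z_r$ minimizes $\eta r\langle g_r,z\rangle+\frac12\|z-z_{r^-}\|^2+\frac{\mu_r}2\|z-z_{r-1}\|^2$ over $\mathcal X$. With $a_r=\|z_r-x^*\|^2$, strong convexity yields

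$$2\eta r\langle g_r,z_r-x^*\rangle\le(a_{r^-}-a_r)+\mu_r(a_{r-1}-a_r)-\|d_r'\|^2-\mu_r\|d_r\|^2.$$

Summing with (9), we get

$$\sum_rr\langle g_r,z_r-x^*\rangle\le\frac{HD^2}\eta-\frac1{2\eta}\sum_r\|d_r'\|^2-\frac H{2\eta}\sum_r\|d_r\|^2.\tag{11}$$

**Bounding the correlated noise.** Let $\zeta_i$ be the batch term added in round $i$, minus its conditional mean given earlier rounds. The $\zeta_i$ are martingale differences, and

$$\varepsilon_r:=g_r-\nabla\tilde F(x_r)=\sum_{i\ge1,\ i\preceq r}\zeta_i.$$

We have $\mathbb E\langle\zeta_i,x^*-z_{i^-}\rangle=0$, and $z_r-z_{i^-}=\sum_{i\preceq j\preceq r}d_j'$ whenever $1\le i\preceq r$. With $\alpha_j=\sum_{r\succeq j}r$, it follows that

$$\mathbb E\sum_rr\langle\varepsilon_r,x^*-z_r\rangle=-\mathbb E\sum_j\alpha_j\langle\varepsilon_j,d_j'\rangle\le\frac1{2\eta}\mathbb E\sum_j\|d_j'\|^2+\frac\eta2\sum_j\alpha_j^2\mathbb E\|\varepsilon_j\|^2.\tag{12}$$

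If $j\succeq i\ge1$, then $\alpha_j\le2ih(j)$. By orthogonality of the $\zeta_i$ and Lemma 1(ii), the last term of (12) is at most

$$\sum_iN_i,\qquad N_i:=3\eta\,i^2h(i)^2\,\mathbb E\|\zeta_i\|^2.$$

If $i^-=0$, then $i$ is a power of two and $h(i)^2\mathbb E\|\zeta_i\|^2\le G^2$. These terms total at most $4\eta G^2R^2$.

If $p=i^-\ge1$, then $i\le3p/2$. Insert the point $y_p$ between $x_i$ and $x_p$. Co-coercivity and smoothness give

$$h(i)^2\mathbb E\|\zeta_i\|^2\le\mathbb E\big[4L\beta_i+2L^2\|y_p-x_p\|^2\big]\le\mathbb E\big[4L\beta_i+32L^2\|d_p\|^2/p^2\big].$$

By the choice of $L$,

$$N_i\le\mathbb E\big[27\eta Lp^2\beta_i+216\eta L^2\|d_p\|^2\big]\le\mathbb E\big[\lambda_i\beta_i+(2L/H)\|d_p\|^2\big].$$

Each $p$ has at most $H$ children. Therefore

$$\sum_iN_i\le4\eta G^2R^2+\mathbb E\sum_r\big(\lambda_r\beta_r+2L\|d_r\|^2\big).\tag{13}$$

**Combining the bounds.** Sum (10) using (8), and apply (11)–(13). The terms in $\beta_r$ and $d_r'$ cancel. The coefficient of $\|d_r\|^2$ is $4L-H/(2\eta)\le0$. Hence

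$$V_R\,\mathbb E\Phi(y_R)\le HD^2/\eta+4\eta G^2R^2.$$

Smoothing adds at most $G^2/(2L)=54\eta HG^2$ to the error. The total is at most $2HD^2/(\eta R^2)+62\eta HG^2\le23HGD/R$. □

### C.2 The Sampling Module

**Scarce states have small weight.** Let $r\ge1$ and $I'=\{t_{r-1}\}\cup I_r$. By the definition of the windows,

$$6\sqrt H\,h(r)\le\theta(t_r)-\theta(t_{r-1}-1)\le\hat c(I').$$

Let $A$ be the set of states of client $n$ that are scarce at $r$. Adding one step raises $\hat\nu(A)$ by at most $s\le B_n$. So (1) gives $36Hh(r)^2w(A)\le2B_n+9h(r)^2w(A)$, and therefore

$$h(r)^2w(A)\le B_n/(9H).\tag{14}$$

Let $A_0$ be the set of all states that are scarce at 0. The first case of (1) similarly gives $36Hh(0)^2w(A_0)\le1+9h(0)^2w(A_0)$. Thus $w(A_0)\le1/R^2$.

**Requests are served.** Suppose $m$ is plentiful at $i$. Validity gives $\nu_{I_i}(m)\ge9w_mh(i)^2$. This count is a positive multiple of $s$, so it is also at least $s$.

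By Lemma 1(ii), the number of requests for $m$ in the subtree of $i$ has mean at most $\frac32w_mh(i)^2$. By the Chernoff bound, it exceeds the supply with probability at most $2^{-s}$. There are at most $T$ such pairs $(i,m)$, because different pairs occupy different steps.

**Buffers do not overflow.** Consider a step in $I_r$. Every stored sample was taken in a window $i\le r$ for a round $j\ge r$, where $i$ is a proper ancestor of $j$. Let $u$ be the child of $i$ with $u\preceq j$. The state of the sample is scarce at $u$, and

$$u-h(u)=i\le r\le j<u+h(u).$$

By Lemma 1(i), at most $H$ nodes $u$ satisfy $u-h(u)\le r<u+h(u)$. Count the requests of client $n$ that lie in the subtree of such a node and whose state is scarce at that node. This count is a sum of independent Bernoulli variables. By Lemma 1(ii) and (14), its mean is at most

$$H\cdot\frac32\cdot\frac{B_n}{9H}=\frac{B_n}6.$$

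It exceeds $B_n$ with probability at most $2^{-B_n}\le2^{-s}$. Only one client's buffer can grow at each step.

Together, the two kinds of failure have probability at most

$$2T2^{-s}\le3/\sqrt{1+sT}\le3/\hat\Lambda,$$

where the first inequality uses $T\le2^{s/2}$.

### C.3 Completing the Proof

Consider an ideal run in which every request receives a fresh sample of its state. Its state–sample pairs are independent draws from the target mixture. In the real run, failure and the positions used depend only on the requests and the stream. The two runs can therefore be coupled to agree unless a failure occurs.

Let $\bar F$ be the objective after the prescribed losses are replaced by zero. The function $F-\bar F$ is Lipschitz with constant at most $G\sqrt{w(A_0)}+G^2/(GR)\le2G/R$. Any output has excess loss at most $2GD$. Lemma 3 therefore bounds the risk by

$$(23H+4)GD/R+6GD/\hat\Lambda.$$

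The choice of $H$ gives $R\le\hat\Lambda\le CH^{3/2}R$ and $H\le\log_2\hat\Lambda$. This proves the stated bounds on risk and rounds. The case $\hat\Lambda<18$ is immediate.

**Side memory.** Only the vectors of the current round, the previous round and the ancestors of the current round are needed. This is $O(H)$ vectors.

To store them in bits, scale to $G=D=1$, so that every sample gradient has norm at most $R$. Round each iterate and each summand of $g_r$ toward zero, on a grid of mesh $\epsilon_0/\sqrt d$. Iterates stay in $\mathcal X$, and sums do not depend on the order of arrival.

Define the $\zeta_i$ by exact gradients at the rounded points, so that they remain martingale differences. Every quantity in the proof of Lemma 3 is bounded by $(2R)^{O(1)}$. Every relation used there now holds up to an additive error $\epsilon_0(2R)^{O(1)}$. Taking $\epsilon_0=(2R)^{-C}$ changes the bound by at most $1/R$. So $O(dH\log(2dR))$ bits suffice.

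**Forecast errors.** Under the two-sided condition, $\hat\nu_I(m)\ge\nu_I(m)-2\delta_m$. For $A\subseteq\mathcal M_n$, this gives $B_n+\hat\nu_I(A)\ge(B_n+\nu_I(A))/2$. Hence $c(I)\le\sqrt2\,\hat c(I)$ for non-initial intervals.

For an initial interval, subadditivity of the square root gives $c(I)\le\hat c(I)+\max_m\sqrt{2\delta_m/w_m}$. Summing over a partition that attains $\hat\Lambda$ proves the last claim. □

## D Proof of Theorem 3

### D.1 Learning without a Forecast

Run one copy of SFedTree for each $H\in\{1,\dots,\bar H\}$. In each copy, treat every state $m\in\mathcal M_n$ as a separate client with capacity $B_m'=\lfloor B_n/(M\bar H)\rfloor\ge s$. The resulting length $\Lambda'$ is at least $\Lambda/\sqrt{2M\bar H}$, because each cost falls by at most that factor.

Use the exact clock for these capacities. It depends only on past states, so the windows can be closed online.

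For $r\ge1$, declare $m$ scarce exactly when $w_mh(r)^2\le B_m'/(9H)$. This rule does not depend on the stream, and (14) holds for it by definition. Moreover, (14) for the exact forecast shows that every truly scarce state is declared scarce. So a state declared plentiful has the supply required in C.2.

During $I_0$, store samples for all requests that have no plentiful node $i\ge1$ with $i\preceq r$, where $r$ is the round of the request. The set $A_0$ is known when $I_0$ closes, which is before any gradient is computed. The overflow count in C.2 already includes all these requests.

Output the result of the largest $H$ whose last window closes by step $T$. This is the value that SFedTree would choose from $\Lambda'$, and it depends only on the stream. Appendix C now gives risk at most

$$CGD\log^{5/2}(2\Lambda')/\Lambda'=O\big(\sqrt M\,GD\log^3(sT)/\Lambda\big).$$

The copies use $O(d\log^3(dsT))$ bits in total. This proves (a).

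### D.2 Frequencies Are Not Enough

Write $B=B_1$. Use the losses of B.2 with $J=M$, $P=1$ and $\rho_l=\Gamma_m=1$. Then $G=2$ and $D=\sqrt{2Mk}$. The minimum of $F$ is still zero, and the list bound and (7) still hold.

We change how entries are placed in samples. Each entry has an independent uniform *owner* in $\mathbb Z_M$. It occurs only in samples of its owner state, independently with probability $q=M/(2B)$. The label $Y_v$ records the owners of the entries of $v$, and an inclusion coin for each entry and sample position.

The stream has $M$ phases of $M^7$ steps. In phase $j$, the owners of the $k$ entries of $v_j$ are absent. The other states appear in cyclic order, starting after the first owner.

Let $\mathcal G$ be the event that no state owns more than $6k$ entries of the true path and no state is absent in three consecutive phases. Then

$$\Pr[\mathcal G^c]\le M2^{-6k}+k^3/M\le1/2$$

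for large $M$. We condition on $\mathcal G$. Shifting all owners by one preserves their law and the event $\mathcal G$, and it shifts the stream. Each $m_t$ is therefore uniform.

**The length is large.** A partition with at least $M^2$ intervals costs at least $M^2$. In any other partition, each phase has an interval that covers at least $M^5$ of its steps. Say that this interval *serves* the phase. It contains at least $M^4$ samples of every state present in that phase.

An interval that serves three phases serves three consecutive ones. By $\mathcal G$, it then contains $M^4$ samples of every state and costs at least $M^2$.

If there is no such interval, at least $M/2-1$ non-initial intervals serve a phase. Each costs at least $\min\{M^2,\sqrt{BM/k}\}\ge M$. In all cases $\Lambda\ge M^2/4$.

**The risk is large.** Before conditioning, simulate the learner as in B.3, with one player per phase. The message now also contains the past states. The type also contains the states up to the end of the phase, which are determined by the message and $Y_{v_j}$. Both $Q$ and $U$ grow by a factor of at most $M^T$, so the dimension bound still holds.

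Fix $(v,\mu)$. No sample arriving in the phase contains an entry of $v$. A given buffered sample contains a given entry with probability $q/M$. So the $k$ pointers of $v$ are seen independently, each with probability at most $Bq/M=1/2$. By Lemma 2, the true leaf is missed with probability at least $3/4$, and hence with probability at least $1/2$ given $\mathcal G$.

On $\mathcal G$, apply Cauchy–Schwarz to the at most $6k$ depths whose true entries are owned by a given state. Averaging over states gives

$$F(x)\ge\frac q{M\sqrt{6k}}\sum_l\Delta_{1,l}.$$

By (7), the expected risk is at least $q/(8M\sqrt{6k})$. Since $GD=2\sqrt{2Mk}$, $k=O(\log M)$ and $1/q=O(\log^2M)$, this is at least $c_0GD/(M^{3/2}\log^3M)$. This proves (b). □
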